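# Optimal Horizon-Free Mistake Bounds for Potential-based Online Multi-class Learning with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification with $K$ classes when the learner is told only whether its prediction was right. For any strongly convex potential, Wang, Jin and Valizadegan (2010) bounded the expected number of mistakes by the hinge loss of a comparator $U$ plus an excess of order $T^{2/3}$ over $T$ trials. We replace this excess by $\Gamma(K)\Phi(U)$, where $\Phi$ is the potential, and determine the best coefficient $\Gamma(K)$ up to constant factors. Over uniformly convex potentials of order $q\ge2$, it is $\Theta(K^q)$. Over potentials that are sums across the classes, it is $\Theta(K^{q-1})$ for $q>2$ and $\Theta(K\log^2K)$ for $q=2$. In particular, both logarithms are necessary. The algorithm needs neither $T$ nor $\Phi(U)$, but it is not computationally efficient.

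## 1 Introduction

In online multi-class learning with partial feedback, a learner predicts one of $K$ labels and observes only whether the prediction was correct. Wang et al. (2010) showed that the Banditron analysis (Kakade et al., 2008) extends to any $\rho$-strongly convex potential. Their Theorem 1 bounds the number of mistakes $M$ by

$$\mathrm E[M]\le \frac{D(U)}{\eta\kappa}+\frac1\kappa\sum_{t=1}^T\ell_t(U)+\frac{\eta\gamma T}{2\rho\kappa(1-\gamma)}+\gamma T .$$

Here $D(U)$ is the Bregman distance of $U$ from the initial classifier, $\ell_t$ is the hinge loss, $\eta$ is a step size, $\gamma$ is an exploration rate, and $\kappa<1$. Later work lowered the excess over the hinge loss from order $T^{2/3}$ to order $\sqrt T$.

We remove the dependence on $T$ and find the optimal dependence on $K$. Our bounds have the form

$$\mathrm E[M]\le\sum_{t=1}^T\min\{2,\ell_t(U)\}+C_q\,\Gamma(K)\,\Phi(U),$$

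where $\Phi$ is a potential of order $q$. The setting of Wang et al. corresponds to $q=2$ and $\Phi=4D/\rho$.

| Potentials | $\Gamma(K)$ | Upper bound | Lower bound |
|---|---|---|---|
| arbitrary, $q\ge2$ | $K^q$ | Theorem 1 | Theorem 3 |
| sums across classes, $q=2$ | $K\log^2K$ | Theorem 2 | Theorem 4 |
| sums across classes, $q>2$ | $K^{q-1}$ | Theorem 2 | Proposition 4 |

As in Wang et al., the examples are fixed in advance and need not be separable. Each lower bound is a worst case over the potentials in its row. The improvement concerns mistakes and does not preserve the running time of their algorithm.

Section 2 discusses earlier work. Section 3 develops the algorithm and its mistake bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related Work

After the Banditron, dimension-dependent bounds of order $\sqrt T$ were obtained for other surrogate losses (Beygelzimer et al., 2017; Foster et al., 2018). Foster et al. also give an excess of order $dK^2\log T$ for the logistic loss in dimension $d$.

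For the hinge loss and comparators of Frobenius norm at most $B$, Gaptron has excess $O(K^2B^2+KB\sqrt T)$ (van der Hoeven, 2020). For the logistic loss it also has a horizon-free bound, which is exponential in $B$. Van der Hoeven et al. (2021) treat general norms and show that $KB^2$ is the right order under full feedback. Their $\Omega(\sqrt T)$ lower bound concerns a different feedback graph. Shibukawa et al. (2025) obtain $O(\sqrt{KT})$ for Fenchel–Young losses and ask whether the rate $\sqrt T$ can be improved.

On separable data, Daniely and Helbertal (2013) give an inefficient learner with $O(B^2K\log K)$ mistakes, and Beygelzimer et al. (2019) study efficient learners. Filmus et al. (2024) show that partial feedback costs a randomized learner only a factor $O(K)$ in the realizable case. Their horizon-free bound for noisy data multiplies the comparator's errors by $K$.

Several of our tools are borrowed:

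- Experts that guess the updates of a mistake-bounded learner appear in Auer and Long (1999) and Ben-David et al. (2009).
- We combine them with importance weighting (Auer et al., 2002) and abstaining experts (Freund et al., 1997).
- Filmus et al. exploit the fact that a correct guess can carry $\log K$ information, and Gaptron exploits the slack of a surrogate loss. We use both ideas.
- The lower bounds build potentials from martingales (Pisier, 1975; Srebro et al., 2011). They also use the energy-inequality argument (Garsia, 1973) and doubly exponential concentration for random codes (Goldfeld et al., 2016).

## 3 A Horizon-Free Framework for Multi-class Learning with Partial Feedback

We set up the problem, give the algorithm for arbitrary potentials, and then sharpen its bound for sums across classes.

### 3.1 Multi-class Learning with Partial Feedback

A sequence $(\mathbf x_t,y_t)\in\mathcal X\times[K]$, $t\le T$, is fixed in advance, where $\mathcal X\subset\mathbb R^d$ and $K\ge2$. In trial $t$ the learner sees $\mathbf x_t$, predicts a label, and learns whether it equals $y_t$. We call a correct prediction a *hit* and write $H=T-M$ for the number of hits.

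For a comparator $U=(\mathbf u_1,\dots,\mathbf u_K)$, define

$$m_t=\mathbf x_t^\top\mathbf u_{y_t}-\max_{k\ne y_t}\mathbf x_t^\top\mathbf u_k,\qquad \ell_t(U)=\max(0,1-m_t),\qquad \bar L(U)=\sum_t\min\{2,\ell_t(U)\}.$$

Let $r_t$ be $m_t$ clipped to $[-1,1]$. Then $M-\bar L(U)=\sum_tr_t-H$.

Put $\|\mathbf w\|=\sup_{\mathbf x\in\mathcal X}|\mathbf x^\top\mathbf w|$ and $\|W\|=\max_k\|\mathbf w_k\|$. A *potential of order* $q\ge2$ is a function $\Phi\ge0$ on a convex set of matrices such that

$$\Phi(W)+\Phi(W')-2\Phi\Big(\frac{W+W'}2\Big)\ge\|W-W'\|^q.\tag1$$

It is *class-wise* if its domain is a product over the classes and $\Phi(W)=\sum_k\Phi_k(\mathbf w_k)$, where each $\Phi_k\ge0$ satisfies (1) for vectors.

On inputs with $|\mathbf x|_p\le1$, the norms $|W|_{p,s}$ of Wang et al. dominate $\|W\|$. Their hypotheses therefore imply (1) with $q=2$ and $\Phi=4D/\rho$.

Throughout, $C$ denotes an absolute constant, $C_q$ a constant depending only on $q$, and $[\,\cdot\,]$ around a condition denotes its indicator.

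### 3.2 Potential-based Learning for Partial Feedback

**Trackers.** A tracker has a set of classes $S$ and a precision $\eta>0$. It holds a convex set $\mathcal C$, initially the domain of $\Phi$. By a fixed rule it selects $W\in\mathcal C$ with $\Phi(W)\le\inf_{\mathcal C}\Phi+\eta^q/2$, and it estimates the scores by $s_k=\mathbf x^\top\mathbf w_k$ for $k\in S$.

A *correction* $(k,\pm)$ at $\mathbf x$ retains those $W'\in\mathcal C$ with $\pm(\mathbf x^\top\mathbf w'_k-s_k)>\eta$. An empty set gives zero estimates. For a class-wise potential, the tracker holds one set for each $k\in S$ and uses $\Phi_k$ on it.

A *state* is a finite history of corrections. A correction is *valid* if it retains $U$. A state is *accurate* at $\mathbf x$ if $|s_k-\mathbf x^\top\mathbf u_k|\le\eta$ for all $k\in S$.

**Votes.** Let $\Delta$ be the lead of the largest estimate over the second largest, with $\Delta=\infty$ if $|S|=1$. The state votes for the leading class if $\Delta\ge3\eta$ and abstains otherwise. If it is accurate and $y_t\in S$, then

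$$m_t\ge5\eta\ \Rightarrow\ \text{it votes for }y_t;\qquad \text{it votes for another class}\ \Rightarrow\ m_t\le-\Delta/3\le-\eta.\tag2$$

The vote of a state $z$ has a strength $c(z)\in[0,1]$, specified in the algorithms. For a label $y$, the *full gain* of $z$ is $c(z)$ if it votes for $y$, $-\kappa c(z)$ if it votes for another class, and $0$ if it abstains. The *penalty* is the minimum of the full gain and $0$.

**Pools.** A pool has parameters $(S,\eta,\lambda,\delta,b)$. It holds a distribution $P$ on states, initially concentrated on the empty history.

On receiving $\mathbf x_t$ it forms a temporary distribution $\widetilde P$, the law of the following experiment. Draw a state from $P$. Then repeatedly either stop, with probability $1-\delta$, or apply a uniformly random correction at $\mathbf x_t$.

An *update* with gain $g$, made on an event of probability $p$, sets

$$P(z)\ \propto\ \widetilde P(z)\exp\big(g(z)/(\lambda p)\big).$$

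Without an update, $P$ is unchanged. Write

$$v(k)=\mathrm E_{\widetilde P}\big[c(z)[z\text{ votes for }k]\big],\qquad \bar v(k)=\sum_{k'\ne k}v(k').$$

Class $k$ is *heavy* if $v(k)>\frac\kappa2e^{-b}\bar v(k)$. Each heavy class holds more than a fraction $1/(1+2e^b/\kappa)$ of $\sum_kv(k)$, so there are at most $3e^b/\kappa$ of them.

The algorithms use the constants

$$\kappa=\tfrac1{40},\quad\beta=\tfrac1{30},\quad\gamma=\tfrac{\kappa\beta}6,\quad\varepsilon=\tfrac1{2000},\quad\alpha=\tfrac{\gamma\varepsilon}{30},\quad J=\lceil\log_2K\rceil,\quad b_j=1+\tfrac j8 .$$

Algorithm 1 accounts for large margins and stops exploring when its pool agrees. It passes some trials to Algorithm 2, which accounts for small margins by tracking small random sets of classes at high precision.

> **Algorithm 1: Main learner**
>
> Keep one pool with $S=[K]$, $\eta=2\alpha$, $b=b_J$ and strengths $\min(1,2\Delta)$. Set $h=3e^b/\kappa$, $\lambda=\max\{K/(\gamma b),\,h^2/\gamma^2\}$ and $\delta=\gamma/(2K\lambda)$. In each trial:
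>
> 1. If $v(k)>1-\beta$ for some $k$, call the trial *confident* and predict $k$. On a mistake, update with $p=1$ and $g(z)=2-2c(z)[z\text{ votes for }k]$.
> 2. Otherwise choose numbers $p(k)$ with sum $1-\gamma$ such that
> $$p(k)\ge\big(v(k)-\tfrac\kappa2\bar v(k)\big)_++\gamma/K+[k\text{ heavy}]\,\gamma/h .$$
> With probability $p(k)$, predict $k$, and on a hit update with the full gain and $p=p(k)$. With the remaining probability $\gamma$, pass the trial to Algorithm 2 and leave this pool unchanged.

> **Algorithm 2: Learner for small margins**
>
> The parameters are $a_0,\dots,a_J$, with $a_j\ge2^{-j-2}$ and $\sum_ja_j\le1$. Order the classes uniformly at random. Let $S_j$ contain the first $\min(2^j,K)$ classes, and let $j(k)=\min\{j:k\in S_j\}$. Pool $j$ uses $S_j$, $b_j$, unit strengths, and
> $$\eta_j=\alpha2^j/K,\qquad\lambda_j=2^j/(\varepsilon a_jb_j),\qquad\delta_j=2^{-j-2}/\lambda_j .$$
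> In each trial it receives:
>
> 1. Let $\mathrm{tail}(k)$ be the sum of $v_{j(k')}(k')$ over the classes $k'$ that come after $k$.
> 2. Predict from a distribution that satisfies, for every $k$ and $j=j(k)$,
> $$p(k)\ge\varepsilon\Big(a_j2^{-j}+2^{-j/2}[k\text{ heavy in pool }j]+v_j(k)[\mathrm{tail}(k)\le4/\kappa]\Big).$$
> 3. On a hit with label $y$, update pool $j(y)$ with the full gain and every pool $i>j(y)$ with the penalty, using $p=p(y)$.

In both algorithms, any unassigned probability goes to class 1.

**Proposition 1.** *The maximum number $N(S,\eta)$ of successive valid corrections is at most $2\Phi(U)/\eta^q$. For a class-wise potential it is at most $2\sum_{k\in S}\Phi_k(\mathbf u_k)/\eta^q$.*

*Proof.* Any $W'$ retained by a correction has $\|W'-W\|>\eta$, and $(W+W')/2\in\mathcal C$. By (1),
$$\Phi(W')\ge\eta^q+2\inf_{\mathcal C}\Phi-\Phi(W)\ge\inf_{\mathcal C}\Phi+\eta^q/2 .$$
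Under valid corrections the infimum stays in $[0,\Phi(U)]$. In the class-wise case, apply this to each class. □

**Proposition 2.** *The probabilities required by both algorithms exist.*

*Proof.* In step 2 of Algorithm 1, let $Q=\sum_kv(k)\le1$. If any of the positive parts is nonzero, they sum to at most
$$Q-\tfrac\kappa2\big(Q-\max_kv(k)\big)\le1-\kappa\beta/2=1-3\gamma .$$
The other two terms sum to at most $2\gamma$.

In Algorithm 2, the three terms in parentheses sum over $k$ to at most $1$, $(3/\kappa)\sum_j2^{-j/2}e^{b_j}\le42/\kappa$, and $1+4/\kappa$, respectively. For the last bound, consider the first class whose tail is at most $4/\kappa$. The total is below $1/\varepsilon$. □

For a gain $g$ and $\theta>0$, let $V(g,\theta)=\theta\ln\mathrm E_{\widetilde P}\,e^{g/\theta}$.

**Lemma 1.** *Suppose that in trial $t$ a pool is updated with conditional probability $p_t$ and gain $g_t$, both determined by the past and by $(\mathbf x_t,y_t)$. Put $V_t=V(g_t,\lambda p_t)$. There are states $z_t$, accurate at $\mathbf x_t$, such that*
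$$\mathrm E\sum_{t:\,p_t>0}\big(g_t(z_t)-V_t-2\lambda\delta p_t\big)\le\lambda N(S,\eta)\ln(2|S|/\delta).$$

*Proof.* Keep a reference state $z^\circ$, initially the empty history. Obtain $z_t$ from $z^\circ$ by applying valid corrections, say $n_t$ of them, until the state is accurate. Replace $z^\circ$ by $z_t$ when an update occurs. Such an update changes $\ln P(z^\circ)$ by at least
$$-n_t\ln(2|S|/\delta)+\ln(1-\delta)+\frac{g_t(z_t)-V_t}{\lambda p_t}.$$
The quantity $\ln P(z^\circ)$ starts at $0$ and never exceeds $0$. The $n_t$ of the updating trials sum to at most $N(S,\eta)$. Sum over these trials, use $\ln(1-\delta)\ge-2\delta$, and take expectations. □

**Lemma 2.** *Fix a label $y\in S$ and let $b\ge1$.*

*(a) If $\theta\ge1$, the full gain has $V\le(1+1/\theta)v(y)-\frac\kappa2\bar v(y)$, and the penalty has $V\le-\frac\kappa2\bar v(y)$.*

*(b) If $y$ is not heavy and $\theta\ge1/b$, the full gain has $V\le0$. The penalty always has $V\le0$.*

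*Proof.* For $c\in[0,1]$ we have $e^{cx}-1\le c(e^x-1)$. The full gain therefore satisfies
$$\mathrm E_{\widetilde P}\,e^{g/\theta}\le1+v(y)(e^{1/\theta}-1)-\bar v(y)(1-e^{-\kappa/\theta}).$$
For the penalty, the middle term is absent. Part (a) follows from $\ln(1+x)\le x$, together with $e^x-1\le x+x^2$ and $1-e^{-x}\ge x/2$ on $[0,1]$.

For (b), $V$ is nonincreasing in $\theta$ by the power mean inequality. At $\theta=1/b$, the right side above is at most $1+v(y)e^b-\frac\kappa2\bar v(y)\le1$. □

Define $\varphi(m)=\min(m,10\alpha)$ for $m\ge0$ and $\varphi(m)=\max(m,-1)/2$ for $m<0$. Also put
$$\mathcal N=\sum_{j=0}^J\frac{2^j}{a_j}\,\mathrm E\,N(S_j,\eta_j).$$

**Proposition 3.** *On any fixed sequence, the number $H'$ of hits of Algorithm 2 satisfies $\gamma\,\mathrm E[H']\ge\sum_t\varphi(m_t)-C\mathcal N$.*

*Proof.* Fix a trial, and let $y=y_t$ and $j=j(y)$. Write $V_i$ for the value $V_t$ of pool $i\ge j$.

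If $y$ is not heavy in pool $j$, then $\lambda_jp(y)\ge1/b_j$, and every $V_i\le0$ by Lemma 2(b).

If $y$ is heavy, then $\lambda_ip(y)\ge2^{i/2}/b_i\ge1$ for all $i\ge j$. Moreover $\sum_{i\ge j}\bar v_i(y)\ge\mathrm{tail}(y)$. Lemma 2(a) gives $\sum_iV_i\le2v_j(y)-\frac\kappa2\mathrm{tail}(y)$.

In both cases,
$$\sum_{i\ge j}V_i\le2v_j(y)[\mathrm{tail}(y)\le4/\kappa]\le2p(y)/\varepsilon .$$

Apply Lemma 1 to each pool, conditionally on the order. We have $\sum_i2\lambda_i\delta_i\le1$ and $\ln(2|S_i|/\delta_i)\le Cb_i$. If $G_t$ is the total gain of the accurate states of the pools $i\ge j(y_t)$, it follows that
$$\sum_t\mathrm E\,G_t\le(3/\varepsilon)\,\mathrm E[H']+C\mathcal N.\tag3$$

Because the sequence is fixed, $\Pr(y_t\in S_i)=\min(1,2^i/K)$.

Suppose $m_t\ge0$. By (2), no accurate state is penalized. Let $i\le J$ be the largest index such that $i=0$ or $5\eta_i\le m_t$. Whenever $y_t\in S_i$, the accurate state of pool $j(y_t)$ votes for $y_t$. Hence $\mathrm E\,G_t\ge\min(1,m_t/(10\alpha))$.

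Suppose $m_t<0$. The accurate state of pool $i$ is penalized only if $y_t\in S_i$ and $\eta_i\le|m_t|$. Hence $\mathrm E\,G_t\ge-\kappa\min(2|m_t|/\alpha,\,4)$.

In both cases $10\alpha\,\mathrm E\,G_t\ge\varphi(m_t)$. Multiply (3) by $10\alpha=\gamma\varepsilon/3$. □

**Theorem 1.** *For every potential of order $q\ge2$, every sequence, and every $U$ in the domain of $\Phi$, Algorithm 1 satisfies*
$$\mathrm E[M]\le\bar L(U)+C\big(K\,N([K],2\alpha)+\mathcal N\big).\tag4$$
*With $a_j=2^{-j/2}/4$, this gives*
$$\mathrm E[M]\le\bar L(U)+C_qK^q\,\Phi(U).$$

*Proof.* Apply Lemma 1 to the pool of Algorithm 1, and write $A_t=g_t(z_t)-V_t-2\lambda\delta p_t$. Here $2\lambda\delta=\gamma/K$. Also $\lambda b\le CK$ and $\ln(2K/\delta)\le Cb$. Thus
$$\mathrm E\sum_{t:\,p_t>0}A_t\le CK\,N([K],2\alpha).$$
There are three kinds of trials.

*A confident hit.* There is no update, and the hit pays for $r_t\le1$.

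*A confident mistake with prediction $k$.* The gain lies in $[0,2]$ and has mean below $2\beta$. So $V_t\le\lambda\beta(e^{2/\lambda}-1)\le4\beta$, and $A_t\ge g_t(z_t)-1/6$.

If $z_t$ does not vote for $k$, then $A_t\ge1\ge r_t$. If it votes for $k$ with strength $c$, then (2) gives $r_t\le-c/6\le2(1-c)-1/6$. In either case $r_t\le A_t$.

*A trial that is not confident.* If $y_t$ is not heavy, then $\lambda p(y_t)\ge1/b$. If it is heavy, then $\lambda p(y_t)\ge h/\gamma$. In both cases Lemma 2 gives $V_t+\gamma/K\le p(y_t)$. Furthermore $g_t(z_t)\ge r_t-\varphi(m_t)$, as the following cases show:

- If $z_t$ votes for $y_t$, then $0<m_t\le\Delta+2\eta\le2\Delta$, so $r_t\le c(z_t)$.
- If it votes for another class, then $r_t-\varphi(m_t)=r_t/2\le-c(z_t)/12\le-\kappa c(z_t)$.
- If it abstains, then $m_t<10\alpha$, so $r_t\le\varphi(m_t)$.

Hence $r_t\le A_t+p(y_t)+\varphi(m_t)$. The term $p(y_t)$ is the probability that Algorithm 1 itself scores a hit.

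The set of passed trials is independent of the randomness of Algorithm 2, because Algorithm 1 ignores what happens in those trials. We may therefore condition on this set and apply Proposition 3. Each trial that is not confident is passed with probability exactly $\gamma$, so
$$\mathrm E\sum_{t\text{ not confident}}\varphi(m_t)\le\mathrm E[H']+C\mathcal N .$$
Summing over all trials proves (4).

Finally, Proposition 1 and the choice of $a_j$ give $\mathcal N\le C_qK^q\Phi(U)\sum_j2^{j(3/2-q)}$, and the series is bounded. □

Under the hypotheses of Wang et al., the bound reads $\mathrm E[M]\le\sum_t\ell_t(U)+CK^2D(U)/\rho$ for every $T$.

### 3.3 Class-wise Potentials and the Entropy Potential

When the potential is a sum across classes, a random subset of the classes carries only its share of $\Phi(U)$ on average.

**Theorem 2.** *Let $\Phi$ be class-wise of order $q$. Put $\zeta=(q-2)/2$, $Z=\sum_{j=0}^J2^{-\zeta j}$ and $a_j=2^{-\zeta j}/(2Z)+2^{-j-2}$. Then*
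$$\mathrm E[M]\le\bar L(U)+\begin{cases}C\,K\log^2K\;\Phi(U),&q=2,\\ C_q\,K^{q-1}\,\Phi(U),&q>2.\end{cases}$$

*Proof.* Proposition 1 gives $\mathrm E\,N(S_j,\eta_j)\le(2^j/K)\cdot2\Phi(U)/\eta_j^q$. Hence
$$\mathcal N\le C_qK^{q-1}\Phi(U)\sum_j2^{-2\zeta j}/a_j\le2C_qK^{q-1}Z^2\,\Phi(U).$$
We have $Z=J+1$ if $q=2$, and $Z\le C_q$ if $q>2$. Substitute into (4). □

For $|\mathbf x|_2\le1$, take $\Phi=2|W|_F^2$. The excess is then $O(K\log^2K\,|U|_F^2)$.

For the exponential gradient setting, let $|\mathbf x|_\infty\le1$ and let each $\mathbf u_k/B$ be a probability vector. By Pinsker's inequality, $\Phi_k(\mathbf w)=4B^2\,\mathrm{KL}(\mathbf w/B\,\|\,\text{uniform})$ satisfies (1) with $q=2$. Therefore
$$\mathrm E[M]\le\bar L(U)+CB^2K^2\log^2K\,\ln d .$$
With $B=1$, this is a horizon-free counterpart of Theorems 2 and 3 of Wang et al. Those theorems state the entropy term as $K\ln K$, but on $d$ coordinates it can be as large as $K\ln d$.

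## 4 Lower Bounds

We say that $\Gamma(K)$ is *unavoidable* for a family of potentials if there is $c_q>0$ with the following property. For every $K$ and for arbitrarily large $D$, there are an input set, a potential in the family and a horizon such that every randomized learner has
$$\mathrm E[M]\ge\sum_t\ell_t(U)+c_q\Gamma(K)D$$
for some fixed sequence and some $U$ with $\Phi(U)\le D$.

We use random instances, so it suffices to consider deterministic learners. All inputs are standard basis vectors, which makes $\|\cdot\|$ the maximum norm. All margins lie in $[0,1]$, so the excess equals $\sum_tm_t-H$. Auxiliary symbols from Section 3 are reused with new meanings.

The first bound is the usual random-label argument (cf. van der Hoeven et al., 2021). It holds even under full feedback.

**Proposition 4.** *$K^{q-1}$ is unavoidable for class-wise potentials of order $q$.*

*Proof.* By Clarkson's inequality, $\Phi(W)=2^{q-1}\sum_{i,k}|W_{i,k}|^q$ is class-wise of order $q$. Take $\mathbf x_t=\mathbf e_t$, independent uniform labels, and $U_{t,k}=(2/K)[k=y_t]$. The expected excess is $T/K$, while $\Phi(U)=2^{2q-1}T/K^q$. □

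This covers bounded $K$ in every row of the table. From now on, $K$ exceeds a large absolute constant and is held fixed while a size parameter $n$ tends to infinity.

### 4.1 Martingales and Random Codes

Let $\mathcal F_0\subset\dots\subset\mathcal F_R$ be generated by successive fair coin flips. The *variation* of a martingale $(w_r)$ for this filtration is $\mathrm E\sum_r\|w_r-w_{r-1}\|_\infty^2$.

**Lemma 3.** *Suppose every such martingale in a convex set has variation at most $G$. Then the set carries a function $0\le\Phi\le2G$ satisfying (1) with $q=2$.*

*Proof.* Let $G(w)$ be the supremum of the variation over martingales that start at $w$. Prefixing one coin flip shows that
$$G\big(\tfrac{w+w'}2\big)\ge\tfrac12\big(G(w)+G(w')\big)+\tfrac14\|w-w'\|_\infty^2 .$$
Take $\Phi(w)=2(G-G(w))$. □

Nonsmoothness plays no role here. The Moreau envelope $\inf_{w'}\{2\Phi(w')+4|w-w'|_2^2\}$ is differentiable on the whole space, satisfies (1) with $q=2$, and is at most $2\Phi$.

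A *code of density $p$* is a family of independent random sets $A(\sigma)$, each containing every point of a ground set independently with probability $p$. A *pattern* prescribes some of the membership bits. It is *$n'$-short* if it prescribes at most $n'/(100p)$ bits, of which at most $n'/25$ are ones.

By the Chernoff bound, if successive bits equal one with conditional probability at most $2p$, then
$$\Pr\big(\text{the first }\lfloor n'/(100p)\rfloor\text{ bits contain more than }n'/25\text{ ones}\big)\le e^{-n'/150}.\tag5$$

**Lemma 4.** *Let $K^{-3}\le p\le1/2$, and let the ground set have size $O_K(n)$. Fix $e^{O_K(n)}$ collections of indices $\sigma$, each of size between $K^{n'}$ and $K^{2n'}$ for its own $n'\ge n$. There is an integer $s$, independent of $n$, such that with probability $1-o(1)$ every collection has the following properties.*

*(a) Take an $n'$-short pattern, possibly extended by one bit, and let $\pi$ be its probability under independent Bernoulli$(p)$ bits. A fraction $(1\pm1/n)\pi$ of the collection matches it.*

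*(b) If weights $0\le\nu_\sigma\le1/s$ on the collection sum to at most $1$, then $f=\sum_\sigma\nu_\sigma\mathbf 1_{A(\sigma)}$ satisfies*
$$\sum_xf(x)\ln_+\frac{f(x)}{ep}\le3n'\ln K .$$

*Proof.* For (a), we have $\pi\ge K^{-3(n'/25+1)}e^{-n'/50-1}\ge K^{-n'/2}$. One pattern and one collection thus fail with probability at most $2\exp(-K^{n'/2}/(3n^2))$. There are only $e^{O_K(n)}$ such pairs.

For (b), the left side is convex and nondecreasing in the weights. It therefore suffices to consider uniform weights on $s$ distinct indices. The counts $sf(x)$ are then independent binomials, with $\Pr(sf(x)=k)\le\min\{1,(esp/k)^k\}$. Hence
$$\mathrm E\exp\Big(sf(x)\ln_+\frac{f(x)}{ep}\Big)\le s+1 .$$
By Markov's inequality, one choice of indices fails with probability at most $(s+1)^{O_K(n)}K^{-3n's}$. Each collection has at most $K^{2n's}$ choices. The total failure probability is at most $(s+1)^{O_K(n)}K^{-ns}$, which tends to zero for a large fixed $s$. □

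A martingale in the convex hull of finitely many vectors $u_\omega$ can be written as $\mathrm E[u_\omega\mid\mathcal F_r]$, by drawing a random index $\omega$ after the last flip. Let $\mu_r$ be the conditional law of $\omega$. Suppose $\omega$ determines an index $\sigma(\omega)$ and a *key* $\chi(\omega)$, and define the vector
$$f_\omega(\chi,x)=[\chi(\omega)=\chi]\,[x\in A(\sigma(\omega))].$$

Lemma 4(b) requires small weights, so we stop each weight when it becomes large. Fix $\tau,\tau'\in(0,1)$. Let $\rho_\sigma$ be the first $r$ with $\mu_r(\sigma)\ge\tau$, or $R$ if there is none. Put
$$\nu(\omega)=\mu_{\rho_{\sigma(\omega)}}(\omega)\,[\mu_0(\sigma(\omega))<\tau],\qquad X=\sum_\omega\nu(\omega)f_\omega .$$
A coin flip at most doubles a probability, so $\nu(\sigma)\le2\tau$. A key is *listed* from the first time its conditional probability reaches $\tau'$.

**Lemma 5.** *(a) The martingale $\mathrm E[f_\omega-X\mid\mathcal F_r]$ has variation at most $1/\tau$.*

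*(b) For every fixed set $E$ and every $\lambda\ge0$, we have $\mathrm E(\nu(E)-\lambda)_+\le\Pr(\nu(E)>\lambda)$. The total mass $Z$ of $\nu$ satisfies $\mathrm EZ^2\le2$.*

*(c) Let $Z'_\chi$ be the $\nu$-mass of those $\omega$ with key $\chi$ for which $\chi$ is unlisted at time $\rho_{\sigma(\omega)}$. Then $\mathrm E\sum_\chi(Z'_\chi)^2\le2\tau'$.*

*Proof.* (a) The $r$th increment involves only the indices with $\rho_\sigma<r$. By Cauchy–Schwarz, its squared maximum norm is at most
$$\sum_{\sigma'}[\rho_{\sigma'}<r]\ \sum_{\sigma,\chi}\big(\mu_r(\sigma,\chi)-\mu_{r-1}(\sigma,\chi)\big)^2 .$$
After any stopping time, the squared Euclidean increments of a martingale of probability vectors have conditional expected sum at most $1$. So the variation is at most $\sum_{\sigma'}\Pr(\rho_{\sigma'}<R)$. By the maximal inequality, this is at most $1/\tau$.

(b) Let $Z_r$ be the part of $\nu(E)$ that comes from indices with $\rho_\sigma\le r$, and let $Z_{-1}=0$. Optional stopping gives
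$$\mathrm E[\nu(E)-Z_{r-1}\mid\mathcal F_r]\le\mu_r(E)\le1.\tag6$$
Apply (6) at the first $r$ with $Z_r>\lambda$ to get the first claim. Integrating it over $\lambda$ gives $\mathrm EZ^2\le2\mathrm EZ\le2$.

(c) Take $E=\{\omega:\chi(\omega)=\chi\}$ and $\xi_r=(Z_r-Z_{r-1})[\chi\text{ is unlisted at time }r]$. Then $(Z'_\chi)^2\le2\sum_r\xi_r(\nu(E)-Z_{r-1})$. By (6), the expectation is at most $2\tau'\mathrm E\,\nu(E)$. Sum over $\chi$. □

**Labels and extra feedback.** In both constructions below, each score is a positive combination of code bits. Every trial has an independent uniform default label. The true label is the default if all scores vanish, and the first class of maximum score otherwise.

A trial is *lucky* if the prediction equals the default or has positive score. Every hit is lucky. After each trial we reveal the default and the current bits of the predicted class. After a lucky trial we also reveal the current bits of all classes. This information determines the ordinary feedback, so it can only help the learner.

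### 4.2 Arbitrary Potentials

**Theorem 3.** *$K^q$ is unavoidable for potentials of order $q\ge2$.*

*Proof.* Let $T=\lfloor Kn/125\rfloor$, $p=1/(4K)$ and $m=36/K$. Fix a code on $[T]\times[K]$, indexed by $\omega\in[K]^n$, that satisfies Lemma 4 with $n'=n$. Draw $\omega$ uniformly, and set $\mathbf x_t=\mathbf e_t$ and $U=m\mathbf 1_{A(\omega)}$.

*The potential.* Use Lemma 5 with $\sigma=\omega$, a constant key and $\tau=1/(2s)$. Lemma 4(b) applies to $f=X/\max(1,Z)$. For $e^2p\le x\le1$, the function $x/\ln(x/(ep))$ is increasing and at most $1/\ln K$. Thus
$$|f|_2^2\le e^4p^2KT+3n\le4n,\qquad\text{so}\qquad \mathrm E|X|_2^2\le12n .$$
Martingale increments are orthogonal, so every martingale in $\mathrm{conv}\{\mathbf 1_{A(\omega)}\}$ has variation at most $24n+2/\tau\le25n$. Lemma 3 gives a potential $\Psi\le50n$ of order $2$ on this set.

The set scaled by $m$ has diameter at most $m$. Hence $\Phi(W)=m^q\Psi(W/m)$ has order $q$, and it is bounded by $D=50n(36/K)^q$.

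*The excess.* By Lemma 4(a), exactly one class has a positive score in trial $t$ with probability at least $(1-1/n)Kp(1-p)^{K-1}\ge1/6$. So $\mathrm E\,m_t\ge6/K$.

While the revealed pattern is $n$-short, Lemma 4(a) shows that each new bit equals one with conditional probability at most $2p$. A trial that begins with a short pattern is therefore lucky with probability at most $2/K$. With probability $1-o(1)$, at most $4T/K$ of these trials are lucky, and then they reveal at most $5T\le n/(100p)$ bits.

By (5), the pattern thus stays short throughout with probability $1-o(1)$. Hence $\mathrm E[H]\le5T/K$, and the expected excess is at least $T/K\ge c_qK^qD$. □

### 4.3 Class-wise Potentials

The two logarithms have separate causes. In each phase, about $\log K$ margin sizes occur, and the learner cannot tell which one a trial will have. There are also about $\log K$ phases, and they all reuse the same budget of potential.

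**Parameters.** Let $J=\lfloor(\log_2K)/4\rfloor$ and $T_0=\lfloor10^{-6}J^2K^3n\rfloor$. For $c\in[J]$ and $1\le i\le l\le J$, put
$$m_{c,i}=2^{c+i-2J-1},\qquad p_{c,i}=\frac{12}{JK^2m_{c,i}},\qquad n_{c,i,l}=\Big\lceil\frac{n\,2^{-(l-i)/2}}{m_{c,i}^2}\Big\rceil .$$
Then $m_{c,i}\ge K^{-1/2}$, $\sum_cm_{c,i}\le1$, $p_{c,i}\ge K^{-3}$, $\sum_cp_{c,i}\le24K^{-3/2}$ and $n_{c,i,l}\ge n$.

**Secrets and keys.** A secret $\omega$ consists of strings $h_{c,i}\in[K]^{n_{c,i,i}}$ for $c,i\in[J]$. Let $\sigma_{c,i}=(h_{c,i},\dots,h_{c,J})$.

The key $\chi_l$ reveals all but the last $n_{c,i,l}$ symbols of $h_{c,i}$, for every $c$ and every $i\le l$. Thus $\chi_1$ is empty, and $\chi_{l+1}$ determines $\chi_l$.

Given $\chi_l$ with $l\ge i$, the string $h_{c,i'}$ has at most $2^{-3(i'-i)/2}n_{c,i,l}+1$ free symbols for each $i'\ge i$. So at most $K^{2n_{c,i,l}}$ values of $\sigma_{c,i}$ are consistent with the key. Call this collection a *group*. Fixing the later strings $h_{c,i+1},\dots,h_{c,J}$ as well leaves exactly $K^{n_{c,i,l}}$ values. Call this collection a *cell*.

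**Codes.** For each $(c,i)$, fix a code $A_{c,i}$ of density $p_{c,i}$ on $[T_0]$, indexed by $\sigma_{c,i}$, such that Lemma 4 holds for all groups and cells with one common $s$.

We may also require $|A_{c,i}(\sigma)|\le2p_{c,i}T_0$ for all $\sigma$. Indeed, this fails with probability at most $K^{2n_{c,i,i}}e^{-p_{c,i}T_0/3}$, and $p_{c,i}T_0/n_{c,i,i}=\Omega(\sqrt K)$.

Define the vector
$$u_\omega(i,\chi,t)=[\chi_i(\omega)=\chi]\sum_cm_{c,i}\,[t\in A_{c,i}(\sigma_{c,i}(\omega))].$$

**Proposition 5.** *For large $n$, every coin-flip martingale in $\mathrm{conv}\{u_\omega\}$ has variation at most $CJn$.*

*Proof.* Apply Lemma 5 to each pair $(\sigma_{c,i},\chi_i)$, obtaining $\nu_{c,i}$ and $X_{c,i}$. The thresholds $\tau,\tau'$ will depend only on $K$. By Lemma 5(a) and orthogonality of increments, the variation is at most
$$2\sum_i\mathrm E\Big|\sum_cm_{c,i}X_{c,i}\Big|_2^2+2J^4/\tau.\tag7$$

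*Step 1: separating the margin sizes.* Let $\psi(x)=\min(x,Jx^2)$. Fix $i$ and a coordinate $(\chi,t)$, and suppress them from the notation. We claim that
$$\mathrm E\Big(\sum_cm_cX_c\Big)^2\le C\sum_cm_c^2\,\mathrm E\,\psi(X_c).\tag8$$
The parts $X_c[X_c\le1/J]$ satisfy this by Cauchy–Schwarz.

Let $Y_c=X_c[X_c>1/J]$ and $d_c=m_c^2\,\mathrm EY_c\le m_c^2\,\mathrm E\psi(X_c)$. Each $X_c$ is the $\nu_c$-mass of a fixed set. Lemma 5(b) therefore gives $\mathrm E(Y_c-\lambda)_+\le2\Pr(Y_c>\lambda)$ for all $\lambda\ge0$. For $\lambda<1/J$, this uses $Y_c=(X_c-1/J)_++[X_c>1/J]/J$.

Integrating against $k(k-1)\lambda^{k-2}$ gives $\mathrm EY_c^k\le2k\,\mathrm EY_c^{k-1}$ for $k\ge2$. So $\mathrm EY_c^4$ and $\mathrm EY_c^{4/3}$ are both at most $C\,\mathrm EY_c$. For $c\ge c'$, Hölder's inequality now yields
$$m_cm_{c'}\,\mathrm E[Y_cY_{c'}]\le C\,2^{-(c-c')/2}d_c^{3/4}d_{c'}^{1/4}\le C\,2^{-(c-c')/2}(d_c+d_{c'}).$$
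Summing over pairs proves (8).

*Step 2: sharing the budget among phases.* Fix $c$. Let $l_i(\omega)$ be the largest $l$ such that $\chi_l(\omega)$ is listed at the stopping time of $\sigma_{c,i}(\omega)$. All earlier keys of $\omega$ are then listed too.

Since $\sigma_{c,i}$ determines $\sigma_{c,i+1}$, the latter stops no later than the former. Hence $l_1\ge l_2\ge\dots\ge l_J$, and the numbers $l_i-i$ are distinct. Consequently, for every $\omega$ and every outcome of the flips,
$$\sum_{i:\,l_i\ge i}m_{c,i}^2\,n_{c,i,l_i}\le4n+J.\tag9$$

Now fix $i$ as well, and split $X_{c,i}$ according to $l_i$. By Lemma 5(c), the secrets with $l_i<i$ contribute a vector of expected squared Euclidean norm at most $2\tau'T_0$.

Partition the other secrets by $l=l_i$ and by the listed key $\chi_l$. By the maximal inequality, the expected number of parts is at most $J/\tau'$.

Consider a part of $\nu_{c,i}$-mass $z$. Its secrets share the key $\chi_i$, and their indices lie in one group. After division by $z+2s\tau$, their weights satisfy the hypotheses of Lemma 4(b). In the normalized vector, the entries exceeding $a_i=ep_{c,i}K^{1/4}$ thus sum to at most $12n_{c,i,l}$, and all entries are at most $1$.

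The contribution of this part is therefore bounded by the sum of two nonnegative vectors. One has $\ell_1$ norm at most $12z\,n_{c,i,l}+2s\tau T_0$. The other equals $za_i$ on the $T_0$ coordinates of its key.

For each fixed $\omega'$, the value $l_i(\omega')$ is known at the stopping time of its index, and $\nu_{c,i}(\omega')$ is at most the conditional probability of $\omega=\omega'$ at that time. So sums weighted by $\nu_{c,i}$ are bounded in expectation by their value at the random secret. Using also $\mathrm EZ^2\le2$, we obtain $X_{c,i}\le\mathbf b+\mathbf g$ with $\mathbf b,\mathbf g\ge0$ and
$$\mathrm E|\mathbf b|_1\le12\,\mathrm E\big([l_i\ge i]\,n_{c,i,l_i}\big)+2s\tau T_0J/\tau',\qquad \mathrm E|\mathbf g|_2^2\le4(\tau'+a_i^2)T_0 .$$

For $x,y\ge0$ we have $\psi(x+y)\le2x+4Jy^2$. Also $m_{c,i}^2a_i^2T_0\le n/\sqrt K$. Together with (9), this gives
$$\sum_im_{c,i}^2\sum_{\chi,t}\mathrm E\,\psi\big(X_{c,i}(\chi,t)\big)\le24(4n+J)+\frac{4s\tau T_0J^2}{\tau'}+16J^2\Big(\tau'T_0+\frac n{\sqrt K}\Big).$$
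Choose $\tau'$ and then $\tau$ small, depending only on $K$. The right side is then at most $Cn$. Sum over $c$, and apply (8) and (7). □

**Theorem 4.** *$K\log^2K$ is unavoidable for class-wise potentials of order $2$.*

*Proof.* Index the coordinates of $\mathbb R^d$ by $K$-tuples $(\iota_1,\dots,\iota_K)$ of triples $(i,\chi,t)$. Draw independent uniform secrets $\omega_1,\dots,\omega_K$, and let $\mathbf u_k$ have entry $u_{\omega_k}(\iota_k)$ at such a tuple. This embedding is linear and preserves the maximum norm. Proposition 5 and Lemma 3 give a class-wise potential of order $2$ that is bounded by $D=CKJn$.

There are $J$ phases of $T_0$ trials each. In trial $t$ of phase $l$, the input is the basis vector with $\iota_k=(l,\chi_l(\omega_k),t)$ for all $k$. The score of class $k$ is determined by $J$ bits, one for each $c$.

*The comparator.* By Lemma 4(a), bit $c$ of a class equals one with probability $(1\pm1/n)p_{c,l}$. The classes are independent, and a class that alone has a positive score has margin equal to that score. The expected margin in each trial is therefore at least
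$$K\,(1-1/n)\Big(\sum_cm_{c,l}\,p_{c,l}\Big)\Big(1-2K\sum_cp_{c,l}\Big)\ge6/K .$$

*The learner.* Given everything revealed so far, the strings belonging to different pairs $(k,c)$ are independent. For each pair, they are uniform subject to the current key and the revealed bits.

During phase $l$, call $(k,c)$ *safe* if, for every $i\le l$, its revealed pattern from phase $i$ is $n_{c,i,l}$-short. Count the consistent strings of a safe pair by choosing $h_{c,J},\dots,h_{c,1}$ in this order, applying Lemma 4(a) to a cell at each $i\le l$. The count shows that its next bit equals one with conditional probability at most
$$p_{c,l}\Big(\frac{1+1/n}{1-1/n}\Big)^J\le2p_{c,l}.$$

Let $N_{k,i}$ count the trials of phase $i$ that reveal the bits of class $k$, and put $\Theta_{c,i,l}=n_{c,i,l}/(100p_{c,i})$. Suppose that $N_{k,i}\le\Theta_{c,i,l}$ for all $i\le l$, but that $(k,c)$ first becomes unsafe in a phase $l'\le l$. Since $\Theta_{c,i,l'}\ge\Theta_{c,i,l}$, the cause must be too many ones among bits revealed while the pair was safe. By (5) and a union bound, this has probability $o(1)$.

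Let $\Lambda_l$ be the expected number of lucky trials in phase $l$, and let $\Lambda=\max_l\Lambda_l$. Any pair has at most $2p_{c,l}T_0$ ones in the whole phase. Counting default labels, safe pairs and unsafe pairs separately gives
$$\Lambda_l\le\frac{T_0}K+2T_0\sum_cp_{c,l}+o(T_0)+2T_0\sum_{i\le l}\sum_k\mathrm E\sum_cp_{c,l}\,[N_{k,i}>\Theta_{c,i,l}].\tag{10}$$
The first three terms total at most $2T_0/K$.

The numbers $p_{c,l}$ halve as $c$ increases, so the innermost sum is at most twice its largest term. That sum is thus at most
$$2N_{k,i}\max_c\frac{p_{c,l}}{\Theta_{c,i,l}}\le\frac{28800\,N_{k,i}}{J^2K^4n}\,2^{-(l-i)/2}.$$
Moreover $\mathrm E\sum_kN_{k,i}\le T_0+K\Lambda$. By the choice of $T_0$, the last term of (10) is at most $(T_0/K+\Lambda)/4$. Hence $\Lambda\le3T_0/K$.

The expected excess over all phases is at least $3JT_0/K=\Omega(J^3K^2n)=\Omega(K\log^2K\cdot D)$. □

## 5 Conclusion

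Under partial feedback, every potential of order $q\ge2$ admits a mistake bound with coefficient one on the hinge loss and no dependence on the horizon. The optimal coefficient of the potential is $\Theta(K^q)$ in general. For class-wise potentials it is $\Theta(K\log^2K)$ at $q=2$. For class-wise potentials with $q>2$ it is $\Theta(K^{q-1})$, the same order as under full feedback.

The lower bound of Theorem 4 uses a specially constructed potential. It does not decide whether the logarithms are needed for the squared Frobenius norm or for entropy. We also leave open which potentials allow these bounds to be attained efficiently.
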